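# A STRONGLY POLYNOMIAL ALGORITHM FOR FINDING AN OPTIMAL INDEPENDENT FLOW IN A NETWORK WITH GAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study flows in a network whose arcs have finite capacities, weights and arbitrary positive gains, and whose entrances and exits are constrained by polymatroids given by rank oracles. All data are rational. An optimal independent flow is one of least weight among those delivering the largest amount to the exits. This problem contains the weighted independent linkage problem and the minimum-cost generalized flow problem, and it has been known to be solvable in weakly polynomial time. We give a strongly polynomial algorithm. More generally, a linear function can be minimized in strongly polynomial time over the base polytope of a submodular function subject to any linear equations with pairwise disjoint supports.

## 1. Introduction

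S. Fujishige [7] solved the weighted independent linkage problem, in which the two ends of a system of paths are constrained by matroids. He then extended it to flows with polymatroid constraints on the entrances and exits [8]. These independent flows are equivalent to the submodular flows of J. Edmonds and R. Giles [4], for which A. Frank and É. Tardos [6] gave a strongly polynomial algorithm.

Network flows have another classical extension, in which the flow along each arc is multiplied by a gain. Here strongly polynomial algorithms are due to L. A. Végh [17] for maximum flows and to D. Dadush, Z. K. Koh, B. Natura, N. Olver and Végh [2] for minimum-cost flows. A. Eguchi, Fujishige and T. Takabatake [5] combined the two extensions in the *generalized independent-flow problem* and gave a weakly polynomial algorithm. We know of no earlier strongly polynomial algorithm for the combined problem, even without weights.

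The methods for the two special cases do not apply directly. The bounds of [6], and those of [3] for linear programs given by an oracle, depend on the constraint matrix, which now contains the gains. The interior point method of [1,2] needs a list of all the inequalities. A polymatroid may have exponentially many, and even a matroid polytope need not have an extended formulation of polynomial size [15].

In this paper we give a strongly polynomial algorithm for the generalized independent-flow problem with rational data and finite capacities. It also solves submodular flow problems with gains, and the weighted intersection problem for two polymatroids whose coordinates are measured in different units.

The algorithm solves explicit flow problems on an auxiliary network of the kind used in [7,8]. A *short step* uses the network associated with the current solution and reduces the error geometrically, as in [5,18]. A *long step* uses the network associated with a specially constructed base, which in general violates flow conservation. We show that every instance has only polynomially many critical magnitudes of the error, and that a long step passes directly from the neighbourhood of one to that of the next.

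Two theorems of [2] are used as they stand (Lemma 1). The idea of dividing the slacks into those that stay constant and those that shrink with the error comes from S. A. Vavasis and Y. Ye [16] and from X. Allamigeon et al. [1]. Our contribution is to control exponentially many slacks at once, and to carry out the long step with only oracle access to them.

## 2. Definitions and Problem Formulation

Let $E$ be a finite set. For $x\in\mathbb R^E$ and $X\subseteq E$, put $x(X)=\sum_{u\in X}x(u)$, and let $\chi_X$ be the incidence vector of $X$. A function $f:2^E\to\mathbb Q$ with $f(\emptyset)=0$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. Its *base polytope* is

$$B=\{x\mid x(E)=f(E),\ x(X)\le f(X)\ \ (X\subseteq E)\},$$

and the points of $B$ are called *bases*. A nondecreasing submodular function $\rho$ defines the *polymatroid* $P(\rho)=\{x\ge0\mid x(X)\le\rho(X)\text{ for all }X\}$. See [9] for their basic properties.

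Let $G(V,A;V_1,V_2)$ be a directed graph with disjoint sets $V_1$ of entrances and $V_2$ of exits, carrying polymatroids $P(\rho_1)$ and $P(\rho_2)$. Each arc $a$ has a finite capacity $c(a)\ge0$, a gain $\gamma(a)>0$ and a weight $w(a)$ of either sign. For $\psi\in\mathbb R^A$ put

$$\partial_\gamma\psi(v)=\sum_{a\text{ leaving }v}\psi(a)-\sum_{a\text{ entering }v}\gamma(a)\psi(a).$$

We call $\psi$ an *independent flow* if $0\le\psi\le c$, if $\partial_\gamma\psi$ vanishes outside $V_1\cup V_2$, and if

$$\partial_\gamma\psi|_{V_1}\in P(\rho_1),\qquad -\partial_\gamma\psi|_{V_2}\in P(\rho_2).$$

Its *value* is $-\partial_\gamma\psi(V_2)$. It is *optimal* if it minimizes $\sum_a w(a)\psi(a)$ among the independent flows of largest value. When all gains and capacities are 1 and the $\rho_i$ are matroid rank functions, an integral independent flow is an independent linkage of [7], possibly together with some cycles.

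We shall treat the following more general problem, in which $H$ is a rational matrix with **at most one nonzero entry in each column**:

$$\text{minimize } w\cdot x\quad\text{subject to}\quad x\in B,\quad Hx=b. \tag{2.1}$$

The flow problem reduces to (2.1) as follows. Given a polymatroid $P(\rho)$ on a set $U$, add an element $*$, and put $f(X)=\rho(X)$ and $f(X\cup\{*\})=0$ for $X\subseteq U$. This function is submodular, and its bases are the vectors $(\xi,-\xi(U))$ with $\xi\in P(\rho)$.

Apply this construction to $P(\rho_1)$, to $P(\rho_2)$ and to each interval $[0,c(a)]$, and take the direct sum. An arc $a$ then has two elements $a^+,a^-$, with $x(a^+)=\psi(a)=-x(a^-)$. For each vertex $v$ impose

$$\sum_{a\text{ leaving }v}x(a^+)+\sum_{a\text{ entering }v}\gamma(a)x(a^-)=\begin{cases}x(v)&(v\in V_1),\\-x(v)&(v\in V_2),\\0&\text{otherwise.}\end{cases}$$

No element occurs in two equations. The element added to $V_2$ occurs in none, and its component is minus the value of the flow. We first minimize this component. We then fix it by one more equation and minimize the weight. Thus two instances of (2.1) suffice.

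Let $n=|E|\ge2$. We may assume that $H$ has no zero row. The function $f$ is given by an oracle for its values. An algorithm is *strongly polynomial* if it has two properties:

(i) the number of arithmetic operations, comparisons and oracle calls is bounded by a polynomial in $n$;

(ii) the binary length of every number computed is bounded by a polynomial in $n$ and the greatest length of an entry of $H,b,w$ or a value of $f$.

## 3. Auxiliary Network Associated with a Base

From now on $N=n^2$, and $X$ ranges over the nonempty proper subsets of $E$. The *slack* of $X$ at a vector $x$ is

$$s_X(x)=f(X)-x(X).$$

Consider the complete directed graph on $E$. Let $\Delta^+X$ and $\Delta^-X$ be the sets of its arcs leaving and entering $X$. Each has at most $N/4$ members. For a vector $\varphi$ on these arcs put

$$\partial\varphi=\sum_{e=(u,v)}\varphi_e(\chi_u-\chi_v),$$

so that

$$s_X(y+\partial\varphi)=s_X(y)-\varphi(\Delta^+X)+\varphi(\Delta^-X). \tag{3.1}$$

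The *exchange capacity* of an arc $e$ at a base $y$ is

$$\kappa_e(y)=\min\{s_X(y)\mid e\in\Delta^+X\}.$$

We call $\varphi$ *admissible at* $y$ if $0\le\varphi\le\kappa(y)/N$. The *auxiliary problem* associated with $y$ is

$$Q(y):\quad\text{minimize } w\cdot(y+\partial\varphi)\quad\text{subject to}\quad H(y+\partial\varphi)=b,\quad\varphi\text{ admissible at }y.$$

We do not require $Hy=b$, so $Q(y)$ may be infeasible.

By a *two-term program* we mean a linear program consisting of equations, with each variable occurring in at most two of them, and of finite nonnegative lower and upper bounds on the variables. Since $H(\chi_u-\chi_v)$ has at most two nonzero entries, $Q(y)$ is a two-term program with fewer than $N$ variables.

Let $F$ be the feasible region of (2.1). Until Section 5 we assume $F\ne\emptyset$ and fix an optimal solution $x^*$. For $g>0$ define

$$\operatorname{gap}(x)=w\cdot(x-x^*),\qquad F(g)=\{x\in F\mid\operatorname{gap}(x)\le g\},\qquad \sigma_X(g)=\max_{x\in F(g)}s_X(x).$$

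A point $z\in F(3g)$ is called a *$g$-centre* if

$$s_X(z)\ge\sigma_X(g)/(4N^2)\quad\text{for all }X. \tag{3.2}$$

Since $(z+2x^*)/3\in F(g)$, a $g$-centre also satisfies

$$s_X(z)\le3\sigma_X(g). \tag{3.3}$$

## 4. Fundamental Theorems

We begin with the known results that we need. In a feasible two-term program, let $\operatorname{ex}(\varphi)$ be the objective value of $\varphi$ minus the optimal value. For a variable $\varphi_e$ put

$$h_e(g)=\max\{\varphi_e\mid\varphi\text{ feasible},\ \operatorname{ex}(\varphi)\le g\}\qquad(g\ge0).$$

This function is nonnegative, nondecreasing, concave and bounded.

**Lemma 1** (Dadush, Koh, Natura, Olver and Végh [2]).

(i) Two-term programs can be solved in strongly polynomial time.

(ii) There is a polynomial $p$ with the following property. For each variable $\varphi_e$ of a feasible two-term program with at most $m$ variables, some continuous piecewise linear function $\tilde h$ on $[0,\infty)$ with at most $p(m)$ pieces satisfies $h_e/p(m)\le\tilde h\le h_e$.

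Part (ii) is their bound on the *straight line complexity*. The programs in [2] have nonnegative variables without further bounds. A lower bound is removed by translation. An upper bound $\bar c$ is removed by adding an equation $\varphi_e+\varphi'_e=\bar c$ and substituting $\bar c-\varphi'_e$ for $\varphi_e$ in one of the old equations. By Gaussian elimination we may take the solution in (i) to be a vertex.

Call a function of $g$ *elementary* if it is a nonnegative *constant*, or is *proportional*, that is, of the form $\beta g$ with $\beta>0$. Take $p$ with positive integer coefficients and put $q=2p(N)$. We use (ii) in the following form. For a program with at most $N$ variables, $(0,\infty)$ splits into at most $q$ intervals, on each of which

$$r_e\le h_e\le q\,r_e\quad\text{for some elementary function }r_e. \tag{4.1}$$

Indeed, on a bounded piece of $\tilde h$, the chord $\alpha+\beta g$ of $h_e$ lies between $\tilde h$ and $h_e$. It has $\alpha,\beta\ge0$, so it lies between $\max\{\alpha,\beta g\}$ and twice that. On the unbounded piece, $\tilde h$ is constant.

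**Lemma 2** ([11]; [10,14]). Let $y\in B$. The following can be computed in strongly polynomial time:

(i) the capacities $\kappa_e(y)$;

(ii) for any $d\ne0$ with $d(E)=0$, the largest $t$ such that $y+td\in B$, together with a set $X$ such that $d(X)>0$ and $s_X(y+td)=0$.

The next lemma collects standard facts on exchange capacities (cf. [8,9]).

**Lemma 3.** Let $y\in B$.

(i) $\max_{e\in\Delta^+X}\kappa_e(y)\le s_X(y)\le\sum_{e\in\Delta^+X}\kappa_e(y)$.

(ii) Every $z\in B$ equals $y+N\partial\varphi$ for some $\varphi$ admissible at $y$, and then $s_X(z)\le s_X(y)+N\varphi(\Delta^-X)$.

(iii) If $\varphi$ is admissible at $y$, then $s_X(y+\partial\varphi)\ge\frac34s_X(y)+\varphi(\Delta^-X)$. In particular, $y+\partial\varphi\in B$.

(iv) If $z(E)=f(E)$ and $s_X(z)\ge(1-1/N)s_X(y)$ for all $X$, then $z=y+\partial\varphi$ for some $\varphi$ admissible at $y$.

*Proof:* The first inequality of (i) holds by definition. Let $X_{uv}$ attain $\kappa_{(u,v)}(y)$. Then $X=\bigcup_{u\in X}\bigcap_{v\notin X}X_{uv}$. The slack at $y$ is a nonnegative submodular set function, so the slack of a union or an intersection is at most the sum of the slacks. This proves (i).

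For $z\in B$, (i) gives $(z-y)(X)\le s_X(y)\le\sum_{e\in\Delta^+X}\kappa_e(y)$. By the max-flow min-cut theorem, $z-y$ is the boundary of a flow with capacities $\kappa(y)$. With (3.1) this gives (ii).

Part (iii) follows from (3.1), since $\varphi(\Delta^+X)\le s_X(y)/4$. In (iv), the vector $y+N(z-y)$ is a base, and we apply (ii) to it. Q.E.D.

**Theorem 1.** Let $x\in F$, and let $\delta$ be $w\cdot x$ minus the optimal value of $Q(x)$. Then

$$\operatorname{gap}(x)/N\le\delta\le\operatorname{gap}(x).$$

*Proof:* By Lemma 3(iii), every feasible solution of $Q(x)$ gives a point of $F$. By Lemma 3(ii), one of these points is $x+(x^*-x)/N$. Q.E.D.

To find centres we must approximate $h_e$. The constraint on $\operatorname{ex}(\varphi)$ destroys the two-term form, so we use a variant of the Newton–Dinkelbach method.

**Lemma 4.** Given a feasible two-term program with at most $N$ variables, an index $e$ and a number $\beta>0$, we can find in strongly polynomial time a feasible $\varphi$ with $\operatorname{ex}(\varphi)\le\beta$ and $\varphi_e\ge h_e(\beta)/4$.

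*Proof:* Let $t_0$ be the largest feasible value of $\varphi_e$. For $0\le t\le t_0$ put

$$C(t)=\min\{\operatorname{ex}(\varphi)\mid\varphi\text{ feasible},\ \varphi_e\ge t\}.$$

A minimizer $\varphi^t$ can be computed by Lemma 1. Since $C$ is convex and $C(0)=0$, the ratio $C(t)/t$ is nondecreasing.

If $C(t_0)\le\beta$, return $\varphi^{t_0}$. Otherwise start from $t=t_0$ and repeat the following round, at the beginning of which $C(t)>\beta$.

Put $\lambda=C(t)/t$. Find a vertex $\varphi'$ of the feasible region minimizing $\operatorname{ex}(\varphi)-\lambda\varphi_e/2$, and let $t'=\varphi'_e$. If $C(t'/2)>\beta$, replace $t$ by $t'/2$ and begin a new round. Otherwise return the midpoint of

$$\varphi^{t'/2}\qquad\text{and}\qquad\varphi^0+\frac{\beta}{C(t)}(\varphi^t-\varphi^0).$$

The point returned has $\operatorname{ex}\le\beta$, and its $e$-component is at least $(t'+2\beta/\lambda)/4$. By the choice of $\varphi'$, every feasible $\varphi$ satisfies $\operatorname{ex}(\varphi)-\lambda\varphi_e/2\ge-\lambda t'/2$. Hence $h_e(\beta)\le t'+2\beta/\lambda$, and the output is as required.

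It remains to count the rounds. Comparing $\varphi'$ with $\varphi^0$ gives $C(t')\le\lambda t'/2$, and therefore $t'<t$. So both $t$ and $C(t)/t$ are at least halved from one round to the next. Moreover $h_e(C(t))=t$, because $C$ is strictly increasing where it is positive.

Consider the rounds in which $C(t)$ lies in a given interval of (4.1). If $r_e$ is constant there, $t$ varies by a factor of at most $q$. If $r_e$ is proportional, the same holds for $C(t)/t$. Thus there are at most $q(1+\log_2q)$ rounds in all. Each $t$ is a coordinate of a vertex of the original program, or half of one, so the lengths of the numbers remain polynomially bounded. Q.E.D.

**Theorem 2.** Given $x\in F$ and $g>0$ with $g\ge\operatorname{gap}(x)$, we can find a $g$-centre in strongly polynomial time.

*Proof:* Let $\operatorname{ex}$ and $h_e$ refer to $Q(x)$. Then $\operatorname{ex}(\varphi)=w\cdot\partial\varphi+\delta$, where $0\le\delta\le g$.

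Write any point of $F(g)$ as $x+N\partial\varphi$ by Lemma 3(ii). Then $\varphi$ is feasible in $Q(x)$ and $\operatorname{ex}(\varphi)\le2g$. Consequently

$$\sigma_X(g)\le s_X(x)+N\sum_{e\in\Delta^-X}h_e(2g).$$

Apply Lemma 4 with $\beta=2g$ to every arc $e$. Let $\bar\varphi$ be the average of the results, and put $z=x+\partial\bar\varphi$. Then $z\in F(3g)$, and Lemma 3(iii) gives

$$s_X(z)\ge\frac34s_X(x)+\frac1{4N}\sum_{e\in\Delta^-X}h_e(2g)\ge\frac{\sigma_X(g)}{4N^2}.$$

Q.E.D.

We next describe all the functions $\sigma_X$ simultaneously. Let $L$ be the linear space spanned by $F-x^*$, and let $k=\dim L$.

**Theorem 3.** There is a set $\Gamma$ of fewer than $(Nq+1)(N^2+1)(n+1)$ positive numbers with the following property. For every interval $I\subset(0,\infty)$ disjoint from $\Gamma$, there are elementary functions $r_X$ such that:

(i) $r_X\le\sigma_X\le N^2q\,r_X$ on $I$;

(ii) for any $X$ and $Y$, either $r_X\le r_Y$ throughout $I$ or $r_Y\le r_X$ throughout $I$;

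(iii) there are sets $T_1,\dots,T_k$ with $r_{T_j}>0$ such that $d(T_1),\dots,d(T_k)$ are coordinates on $L$, and

$$|d(X)|\le r_X(g)\sum_{j=1}^k\frac{|d(T_j)|}{r_{T_j}(g)}\qquad\text{for all }X,\ d\in L,\ g\in I. \tag{4.2}$$

*Proof:* Let $h_e$ refer to $Q(x^*)$, in which $\varphi=0$ is optimal. Lemma 3 gives

$$\begin{aligned}\sigma_X(g)&\ge\max\Big\{\max_{e\in\Delta^+X}\kappa_e(x^*),\ \max_{e\in\Delta^-X}h_e(g)\Big\},\\ \sigma_X(g)&\le\sum_{e\in\Delta^+X}\kappa_e(x^*)+N\sum_{e\in\Delta^-X}h_e(g).\end{aligned} \tag{4.3}$$

We cut $(0,\infty)$ in three stages and let $\Gamma$ be the set of all cut points.

First cut at the ends of the intervals of (4.1), for all $e$. This gives at most $Nq+1$ open intervals. On each of them we have at most $2N$ elementary functions, namely the $r_e$ and the constants $\kappa_e(x^*)$.

Second, cut each interval at the points where one of its constant functions meets one of its proportional functions. There are at most $N^2$ such points. On each resulting interval the functions are totally ordered. Let $r_X$ be the largest of the $\kappa_e(x^*)$ with $e\in\Delta^+X$ and the $r_e$ with $e\in\Delta^-X$. Then (ii) holds, and (i) follows from (4.1) and (4.3).

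If $r_X=0$, then $s_X$ vanishes on $F(g)$ for some $g>0$. Every segment from $x^*$ to another point of $F$ has an initial part in $F(g)$, so $d(X)=0$ for all $d\in L$. Thus (4.2) is trivial for such $X$, and the functionals $d\mapsto d(X)$ with $r_X>0$ span the dual space of $L$.

Fix a basis of $L$. For each $k$-tuple $T$ of sets with $r_{T_j}>0$, let $D(T)$ be the absolute value of the determinant of the corresponding functionals. The quantity

$$D(T)\Big/\prod_{j=1}^kr_{T_j}(g) \tag{4.4}$$

has the form $\alpha g^{-i}$ with $i\in\{0,\dots,k\}$. The maximum of (4.4) over $T$ therefore has at most $k$ breakpoints. The third stage cuts at these points.

On each resulting interval a single tuple $T$ attains the maximum throughout, and $D(T)>0$. Write $d(X)=\sum_j\beta_jd(T_j)$ on $L$. By Cramer's rule and the maximality of $T$, we have $|\beta_j|\le r_X(g)/r_{T_j}(g)$. This proves (iii). Q.E.D.

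The members of $\Gamma$ will be called *critical values*. They occur only in the analysis. The algorithm instead uses the following system of coordinates.

**Lemma 5.** Given $z\in B$, we can find in strongly polynomial time sets $X_1,\dots,X_{n-1}$ such that $\chi_E,\chi_{X_1},\dots,\chi_{X_{n-1}}$ is a basis of $\mathbb R^E$ and, for every $X$, the coefficients in

$$\chi_X=\alpha_0\chi_E+\sum_{i=1}^{n-1}\alpha_i\chi_{X_i} \tag{4.5}$$

have the following properties for $i\ge1$: $|\alpha_i|\le n!$, and $s_{X_i}(z)\le Ns_X(z)$ whenever $\alpha_i\ne0$.

*Proof:* For each $u\in E$ and each value $\tau$ taken by $\kappa(z)$, let $R(u,\tau)$ be the set of elements reachable from $u$ along arcs with $\kappa_e(z)>\tau$. By Lemma 3(i), its slack is at most $N\tau$. Starting with $\chi_E$, scan these sets in nondecreasing order of slack, and keep each set whose incidence vector is linearly independent of those already kept.

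Given $X$, put $\tau=\max_{e\in\Delta^+X}\kappa_e(z)\le s_X(z)$. No arc with $\kappa_e(z)>\tau$ leaves $X$, so $X$ is a union of strong components of the graph formed by such arcs. By induction along the acyclic order of the components, the incidence vector of each is a linear combination of the vectors $\chi_{R(u,\tau)}$. Each of these in turn is spanned by $\chi_E$ and by kept sets of slack at most $N\tau$.

This proves the assertion on slacks, and shows that the kept vectors span $\mathbb R^E$. The bound $n!$ follows from Cramer's rule. Q.E.D.

Put

$$M=4N^2q\cdot n\cdot n!,\qquad K=M^{12}.$$

Given $x\in F$ and $g>0$ with $g\ge\operatorname{gap}(x)$, we construct a base $y(x,g)$ as follows.

(a) Find a $g$-centre $z$ and an $M^5g$-centre $z'$ by Theorem 2.

(b) Find the sets $X_i$ of Lemma 5 for $z$.

(c) Determine $\hat y$ by $\hat y(E)=f(E)$ and

$$s_{X_i}(\hat y)=\begin{cases}0&\text{if }s_{X_i}(z')>M^2s_{X_i}(z),\\ s_{X_i}(z)&\text{otherwise.}\end{cases}$$

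(d) Let $y(x,g)$ be the base nearest to $\hat y$ on the segment from $z$ to $\hat y$. It is found by Lemma 2(ii).

**Theorem 4.** Let $y=y(x,g)$. Suppose that $0<g_0\le g/K$ and that $I=[g_0,Kg]$ contains no critical value. Then $Q(y)$ is feasible, and each of its optimal solutions gives a point of $F$ whose gap is at most $Kg_0$.

*Proof:* Take the functions $r_X$ of Theorem 3 for $I$, and call $X$ constant or proportional according as $r_X$ is. Put $\varepsilon=g_0/g\le M^{-12}$. By (3.2), (3.3) and Theorem 3(i), for each $g'\in I$ and each $g'$-centre $\zeta$,

$$r_X(g')/M\le s_X(\zeta)\le Mr_X(g'),\qquad 0\le s_X(x^*)\le Mr_X(g'). \tag{4.6}$$

For a constant set, (4.6) gives $s_X(z')\le M^2s_X(z)$. For a proportional set, it gives $s_X(z')\ge M^3s_X(z)>0$. Hence the first case of (c) applies exactly to the proportional sets $X_i$.

*We first estimate the slacks at $\hat y$.* Fix $X$, and let $X_i$ have a nonzero coefficient in (4.5). By Lemma 5 and (4.6),

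$$r_{X_i}(g)\le M^3r_X(g). \tag{4.7}$$

We claim that

$$r_{X_i}\le r_X\text{ throughout }I\quad\text{if }X\text{ and }X_i\text{ are of different kinds.} \tag{4.8}$$

Otherwise $r_X\le r_{X_i}$ throughout $I$, by Theorem 3(ii). Evaluate this at $g_0$ if $X$ is constant, and at $Kg$ if $X$ is proportional. In both cases we obtain $r_X(g)\le M^{-12}r_{X_i}(g)$. Together with (4.7), this forces both numbers to be zero. That is impossible, since one of the two sets is proportional.

Suppose $X$ is constant. By (4.5),

$$s_X(\hat y)-s_X(z)=\sum_{i\ge1}\alpha_i\big(s_{X_i}(\hat y)-s_{X_i}(z)\big).$$

Only proportional sets $X_i$ contribute. For these, (4.6) and (4.8) give $s_{X_i}(z)\le Mr_{X_i}(g)\le M^{-11}r_X$. Since $\sum_{i\ge1}|\alpha_i|\le M$,

$$|s_X(\hat y)-s_X(z)|\le M^{-10}r_X\qquad(X\text{ constant}). \tag{4.9}$$

Suppose $X$ is proportional. We now compare $\hat y$ with $x^*$ in the same way. For each $X_i$ occurring in (4.5), both $s_{X_i}(\hat y)$ and $s_{X_i}(x^*)$ lie in $[0,Mr_{X_i}(g_0)]$. Also $r_{X_i}(g_0)\le M^3r_X(g_0)$, by (4.7) if $X_i$ is proportional and by (4.8) if it is constant. Therefore

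$$|s_X(\hat y)|\le s_X(x^*)+M^5r_X(g_0)\le M^6r_X(g_0)\qquad(X\text{ proportional}). \tag{4.10}$$

*We next estimate the slacks at $y$.* By (4.6), (4.9) and (4.10), the vector $(1-\theta)\hat y+\theta z$ has no negative slack when $\theta=M^7\varepsilon$. Hence $y$ has this form with $0\le\theta\le M^7\varepsilon$. It follows that

$$s_X(y)\le(M^6+M^8)r_X(g_0)\le M^9r_X(g_0)\qquad(X\text{ proportional}), \tag{4.11}$$

$$|s_X(y)-s_X(z)|\le M^{-10}r_X,\qquad s_X(y)\ge r_X/(2M)\qquad(X\text{ constant}). \tag{4.12}$$

*We now exhibit a feasible solution of $Q(y)$.* Let $d=z-x^*\in L$. By (4.6), $|d(X)|\le Mr_X(g)$ for all $X$. Using the coordinates of Theorem 3(iii), write $d=d'+d''$ in $L$, where $d'(T_j)=0$ for the proportional $T_j$ and $d''(T_j)=0$ for the constant $T_j$. Apply (4.2) to $d'$ at $g_0$ and to $d''$ at $Kg$. This gives

$$|d'(X)|\le M^2r_X(g_0)\quad(\text{all }X),\qquad|d''(X)|\le M^{-10}r_X\quad(X\text{ constant}). \tag{4.13}$$

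Put $t=M^{11}\varepsilon<1$ and

$$x^\circ=(1-t)(x^*+d')+tz=z-(1-t)d''.$$

Since $x^\circ\in x^*+L$, we have $Hx^\circ=b$ and $x^\circ(E)=f(E)$. For proportional $X$, the first expression for $x^\circ$, with (4.6), (4.13) and (4.11), gives

$$s_X(x^\circ)\ge t\,r_X(g)/M-M^2r_X(g_0)=(M^{10}-M^2)r_X(g_0)\ge s_X(y).$$

For constant $X$, the second expression, with (4.12) and (4.13), gives

$$s_X(x^\circ)\ge s_X(y)-2M^{-10}r_X\ge(1-4M^{-9})s_X(y)\ge(1-1/N)s_X(y).$$

By Lemma 3(iv), $x^\circ=y+\partial\varphi$ for a feasible solution $\varphi$ of $Q(y)$.

*Finally we bound its gap.* By Theorem 2 applied to $x^*$, there is a $g_0$-centre $z_0$. By (4.6) and (4.13), the point $z_0-d'/M^3$ belongs to $F$. Its gap is nonnegative, so $w\cdot d'\le3M^3g_0$. Hence

$$\operatorname{gap}(x^\circ)=(1-t)\,w\cdot d'+t\operatorname{gap}(z)\le3M^3g_0+3M^{11}g_0\le Kg_0.$$

An optimal solution of $Q(y)$ is at least as good, and it gives a point of $F$ by Lemma 3(iii). Q.E.D.

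To keep the numbers short, we return to a vertex after each iteration. Vertices serve a similar purpose in [2].

**Lemma 6.** Given $x\in F$, we can find in strongly polynomial time a vertex of $F$ whose weight is at most $w\cdot x$.

*Proof:* Keep a list of sets with zero slack, initially empty. Find by Gaussian elimination a vector $d\ne0$ with $Hd=0$, $d(E)=0$ and $d(X)=0$ for all listed $X$. If there is none, the current point is a vertex. Otherwise choose the sign of $d$ so that $w\cdot d\le0$, move as far as possible along $d$, and add to the list the set given by Lemma 2(ii).

The rank of the system increases each time, so there are at most $n$ moves. The directions are computed from $H$ and incidence vectors alone. The step lengths solve a triangular system whose coefficients are the values of these directions on the listed sets, and whose right-hand sides are the slacks of those sets at the initial point. All numbers therefore have polynomial length. Q.E.D.

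## 5. Algorithm for Finding an Optimal Independent Flow

We state the algorithm for problem (2.1), assuming for the moment that a point of $F$ is given.

**Algorithm**

0° Find a vertex $x$ of $F$ by Lemma 6.

1° (*Short step*) Solve $Q(x)$. Let $x'\in F$ be the resulting point, and put $\delta=w\cdot(x-x')$. If $\delta=0$, go to 4°.

2° (*Long step*) Put $g=N\delta$, construct $y=y(x,g)$, and solve $Q(y)$. If it is feasible and gives a point of smaller weight than $x'$, replace $x'$ by that point.

3° By Lemma 6, replace $x$ by a vertex of $F$ of weight at most $w\cdot x'$. Go to 1°.

4° Output $x$ and stop.

**Theorem 5.** Let $f$ be a rational-valued submodular function given by an oracle. Let $H,b,w$ be rational, with at most one nonzero entry in each column of $H$. Then in strongly polynomial time we can find an optimal solution of (2.1) or determine that it is infeasible. In particular, for a network with gains having rational data and finite capacities, an optimal independent flow can be found in strongly polynomial time.

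*Proof:* Suppose first that a point of $F$ is given. By Theorem 1, the algorithm stops exactly when $x$ is optimal. In every other iteration

$$\operatorname{gap}(x)\le g\le N\operatorname{gap}(x), \tag{5.1}$$

so step 2° is well defined, and the gap is multiplied by at most $1-1/N$.

Call such an iteration *near* if $\xi/K\le g\le NK\xi$ for some $\xi\in\Gamma$, and *far* otherwise. In an iteration near $\xi$, the gap lies between $\xi/(NK)$ and $NK\xi$. Each $\xi$ therefore accounts for at most $1+2N\ln(NK)$ near iterations.

In a far iteration, let $\xi$ be the largest member of $\Gamma\cup\{0\}$ below $g$. Then $\xi<g/K$, and Theorem 4 applies to every $g_0$ with $\xi<g_0\le g/K$. The new gap is thus at most $K\xi$. If $\xi=0$, the new point is optimal. Otherwise, by (5.1), all later values of $g$ are at most $NK\xi$, so no later far iteration has the same $\xi$.

Consequently the number of iterations is at most

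$$|\Gamma|\,\big(2+2N\ln(NK)\big)+2.$$

This is polynomial in $n$, since $\ln K=O(n\log n)$.

Each iteration starts from a vertex of $F$. Such a vertex is determined by equations from $Hx=b$ and equations $x(Y)=f(Y)$ with $Y\subseteq E$. Its length is therefore polynomially bounded in terms of the original data, however many iterations have been performed. From this vertex, the iteration is a composition of a fixed number of strongly polynomial procedures, by Lemmas 1, 2, 5 and 6 and Theorem 2. So the whole algorithm is strongly polynomial.

It remains to find a point of $F$. Take a base $x_0$ by the greedy algorithm, and put $\beta=b-Hx_0$. For each row $i$, add to the left-hand side of its equation a new variable $t_i$ ranging between $0$ and $\beta_i$. Represent it by two new elements with components $t_i$ and $-t_i$, as was done for arcs in Section 2.

Minimizing $\sum_i\operatorname{sign}(\beta_i)t_i$ is then an instance of (2.1) on at most $3n$ elements, with the known feasible solution $x=x_0$, $t=\beta$. Its optimal value is zero if and only if $F\ne\emptyset$, and in that case its solution gives a point of $F$.

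The last assertion follows from the reduction in Section 2. Q.E.D.

**Remark 1.** Theorem 5 also covers the following problems, with rational data and finite bounds.

(i) Minimum-cost submodular flows with gains, where $\partial_\gamma\psi$ must lie in a base polytope on $V$. This polytope takes the place of the two polymatroids in Section 2.

(ii) Maximizing $w\cdot x$ subject to $x\in P(\rho_1)$ and $(\gamma(u)x(u))_u\in P(\rho_2)$. Each element gives one equation joining its two copies.

(iii) The polymatroidal network flows of E. L. Lawler and C. U. Martel [12], with gains and weights added. Each arc gives one equation as in (ii). Conservation at a vertex is an equation between the elements $*$ of its two polymatroids.

**Remark 2.** A certificate of optimality can also be found in strongly polynomial time. At termination $\varphi=0$ is optimal in $Q(x)$. By linear programming duality there is a vector $\pi$ such that $\bar w=w-H^{\mathsf T}\pi$ satisfies $\bar w(u)\ge\bar w(v)$ whenever $\kappa_{(u,v)}(x)>0$. Each of these inequalities involves at most two components of $\pi$, so N. Megiddo's algorithm [13] finds a solution. By Lemma 3(ii), $x$ minimizes $\bar w$ over $B$. Thus $x$ and $\pi$ attain the two sides of

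$$\min_{x\in F}w\cdot x=\max_\pi\Big\{\pi\cdot b+\min_{z\in B}(w-H^{\mathsf T}\pi)\cdot z\Big\}.$$

**Remark 3.** The hypothesis on $H$ cannot be relaxed to two nonzero entries per column without settling the general case. The pair $a^+,a^-$ would then represent a bounded variable occurring in four equations with arbitrary coefficients. Every linear program with finite bounds on its variables can be put in this form by copying variables. Such an extension would therefore solve all these programs in strongly polynomial time.

**Remark 4.** We have not tried to reduce the degree of the polynomial, which is large. The algorithm is not purely combinatorial, since the auxiliary problems are solved by the interior point method of [2]. We also leave open whether Theorem 5 remains true when the linear weight is replaced by the convex extension of a valuated matroid.
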